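\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\co}{\operatorname{co}}
\newcommand{\epi}{\operatorname{epi}}
\newcommand{\ex}{\operatorname{ex}}

\title{Optimal One-Sided Stability for the Pr\'ekopa-Leindler Inequality\\ and for the Borell-Brascamp-Lieb Inequality with $-1/n<p<0$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two sets of equal volume that nearly achieve equality in the Brunn-Minkowski inequality lie, up to translation, in a common convex set of almost the same volume. The functional analogue fails for $p\in(-1/n,0]$: some mass must be left above the approximating $p$-concave function. We determine how much, up to constants depending on the dimension, the weight and $p$. For two probability densities with small midpoint Pr\'ekopa-Leindler deficit $\delta$, the best log-concave function of integral at most $1+C\sqrt\delta$, with $C$ a large constant, leaves uncovered a mass of order exactly $\delta^{3/2}/\log(1/\delta)$ in the worst case. For $-1/n<p<0$ the order is $\delta$. More generally, for every weight we find the optimal order when the integral may be $1+\tau$, where $C\sqrt\delta\le\tau\le1$, or $C\delta\le\tau\le1$ for equal functions. The lower bounds come from explicit examples. The matching upper bounds take as input, and strengthen, the $L^1$ stability theorems of Figalli, van Hintum and Tiba.
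\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

Stability theorems for geometric inequalities come in two strengths. The weaker form bounds the symmetric difference between a near-extremizer and an extremizer. The stronger form places the near-extremizer inside an extremizer that is only slightly larger. For the Brunn-Minkowski inequality both forms hold with the sharp exponent. This paper determines how close one can get to the stronger form for functions.

\subsection{The Brunn-Minkowski inequality}

Let $A,B\subset\R^n$ have volume one, let $\lambda\in(0,1/2]$, and suppose that $|\lambda A+(1-\lambda)B|\le1+\delta$ with $\delta$ small. Following work of Figalli and Jerison \cite{FJ17} and of van Hintum, Spink and Tiba \cite{vHST22}, Figalli, van Hintum and Tiba \cite{FvHT23} proved that, after a translation,\footnote{The constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ depend only on $n$, $\lambda$ and $p$.}
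\begin{equation}\label{eq:BM}
|\co(A\cup B)|\le1+O(\sqrt\delta),\qquad |\co(A)|\le1+O(\delta).
\end{equation}
The exact range of $\delta$ in which the hull stays bounded was found by van Hintum and Keevash \cite{vHK24}.

\subsection{The Pr\'ekopa-Leindler and Borell-Brascamp-Lieb inequalities}

Throughout, $n\ge1$, $\lambda\in(0,1/2]$ and $p\in(-1/n,0]$. For $\kappa\in(0,1)$ and $a,b>0$, put $M_{\kappa,p}(a,b)=(\kappa a^p+(1-\kappa)b^p)^{1/p}$ if $p<0$ and $M_{\kappa,0}(a,b)=a^\kappa b^{1-\kappa}$. The mean is $0$ if $ab=0$. A function $\ell\ge0$ is \emph{$p$-concave} if $\ell(\kappa x+(1-\kappa)y)\ge M_{\kappa,p}(\ell(x),\ell(y))$ for all $x,y,\kappa$.

\begin{defn}
A triple of measurable functions $f,g,h\colon\R^n\to\R_{\ge0}$ is \emph{$\delta$-extremal} if
\begin{itemize}
\item $\int f\,dx=\int g\,dx=1$,
\item $h(\lambda x+(1-\lambda)y)\ge M_{\lambda,p}(f(x),g(y))$ for all $x,y\in\R^n$, and
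\item $\int h\,dx\le1+\delta$.
\end{itemize}
\end{defn}

By the Borell-Brascamp-Lieb inequality \cite{Bor75,BL76}, the first two conditions force $\int h\,dx\ge1$. The case $p=0$ is the Pr\'ekopa-Leindler inequality. Its stability was studied in \cite{BB10,BD21,BFR23}, among other works, and the sharp exponents were obtained by Figalli, van Hintum and Tiba.

\begin{thm}[{\cite[Theorems 1.6 and 1.17]{FvHT25}}]\label{thm:known}
If $(f,g,h)$ is $\delta$-extremal, then there is a $p$-concave $\ell_0$ such that, after translating $g$,
\[
\int\big(|f-\ell_0|+|g-\ell_0|\big)\,dx=O(\sqrt\delta).
\]
If $f=g$, no translation is needed and the bound is $O(\delta)$.
\end{thm}

Machado and Ramos \cite{MR26} have since given a simpler proof of the square root bound on the distance between $f$ and $g$. They also show that it cannot be improved by replacing $L^1$ with $L^q$, $q>1$.

The analogue of \eqref{eq:BM} would add that $\ell_0\ge f,g$. This is impossible: as observed in \cite[Remark 1.18]{FvHT25}, $f$ may carry a very distant bump of mass $\delta^{100/\lambda}$. So fix a budget $\int\ell\,dx\le1+\tau$ and consider the \emph{uncovered mass} $\int(f-\ell)_+\,dx$. Its least value is the mass that must be shaved off $f$ before the $p$-concave hull has integral at most $1+\tau$. Theorem \ref{thm:known} bounds it by $O(\sqrt\delta)$, or by $O(\delta)$ if $f=g$, and we know of no better bound in the literature. Related questions about restricting near-extremizers appear in \cite[Section 12]{vHK23}.

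\subsection{Main results}

For $\kappa\in\{\lambda,1-\lambda\}$ and $0<\delta\le\tau\le1$, define
\[
\omega_\kappa(\delta,\tau)=
\begin{cases}
\delta^{1/\kappa}\,\min\big\{1,\ \tau\log(e\tau/\delta)\big\}^{1-1/\kappa}&\text{if }p=0,\\[1mm]
\delta&\text{if }p<0.
\end{cases}
\]
Note that $\omega_\kappa(\delta,\tau)\le\delta$. Our first result limits any one-sided improvement of Theorem \ref{thm:known}.

\begin{thm}\label{thm:lower}
Let $n\ge1$, $\lambda\in(0,1/2]$, $p\in(-1/n,0]$ and $0<\delta\le\tau\le1$. There is a $\delta$-extremal triple for which every $p$-concave $\ell$ with $\int\ell\,dx\le1+\tau$ satisfies
\[
\int(f-\ell)_+\,dx=\Omega\big(\omega_\lambda(\delta,\tau)\big).
\]
One can require either that $g=f$ or that $g$ is the indicator of a cube. There is also a $\delta$-extremal triple, with $f$ the indicator of a cube, for which every such $\ell$ satisfies $\int(g-\ell)_+\,dx=\Omega(\omega_{1-\lambda}(\delta,\tau))$.
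\end{thm}

Our second result shows that no example does better, including the logarithm.

\begin{thm}\label{thm:upper}
Let $n\ge1$, $\lambda\in(0,1/2]$ and $p\in(-1/n,0]$. There is $C=C_{n,\lambda,p}\ge1$ such that the following holds. If $\delta>0$, $(f,g,h)$ is $\delta$-extremal and $C\sqrt\delta\le\tau\le1$, then there is a $p$-concave $\ell$ such that, after translating $g$,
\[
\int\ell\,dx\le1+\tau,\qquad\int(f-\ell)_+\,dx=O\big(\omega_\lambda(\delta,\tau)\big),\qquad\int(g-\ell)_+\,dx=O\big(\omega_{1-\lambda}(\delta,\tau)\big).
\]
If $f=g$, this holds without translation for $C\delta\le\tau\le1$.
\end{thm}

Since $\int|f-\ell|\,dx=\int\ell\,dx-1+2\int(f-\ell)_+\,dx$, taking $\tau$ of order $\sqrt\delta$ gives the following.

\begin{cor}
Let $p=0$ and $\lambda=1/2$, and let $(f,g,h)$ be $\delta$-extremal with $\delta>0$ small in terms of $n$. There is a log-concave $\ell$ such that, after translating $g$,
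\[
\int\big(|f-\ell|+|g-\ell|\big)\,dx=O(\sqrt\delta),\qquad
\int\big((f-\ell)_++(g-\ell)_+\big)\,dx=O\Big(\frac{\delta^{3/2}}{\log(1/\delta)}\Big).
\]
Whatever constant is allowed in the first estimate, the order of the second cannot be improved.
\end{cor}

For the midpoint inequalities, the worst-case order of the uncovered mass is as follows.
\begin{center}
\begin{tabular}{l|c|c}
budget & $p=0$ & $-1/n<p<0$\\ \hline
$\tau=C\delta$, with $f=g$ & $\delta$ & $\delta$\\
$\tau=C\sqrt\delta$ & $\delta^{3/2}/\log(1/\delta)$ & $\delta$\\
$1/\log(1/\delta)\le\tau\le1$ & $\delta^2$ & $\delta$
\end{tabular}
\end{center}
In particular, for $p=0$ and $\lambda=1/2$, removing mass $O(\delta^2)$ is enough to bring the integral of the log-concave hull close to $1$. If no more is removed, the best possible rate is $1/\log(1/\delta)$.

\begin{rmk}
For distinct functions the restriction $\tau=\Omega(\sqrt\delta)$ is needed. Indeed, $\int|f-g|\,dx$ is at most $2\tau$ plus twice the total uncovered mass, and it is $\Omega(\sqrt\delta)$ for the normalized indicators of two boxes whose lengths differ by $\Theta(\sqrt\delta)$.

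We do not treat $p>0$. For $p=1/k$ with $k\in\mathbb N$, full containment follows from \eqref{eq:BM} by lifting to $\R^{n+k}$ as in \cite{RS17}.
\end{rmk}

\subsection{Proof of Theorem \ref{thm:upper}}

Most of our work goes into the next statement, which turns an $L^1$ approximation into a one-sided one. Its proof uses no stability theorem.

\begin{thm}\label{thm:upgrade}
There is $\tau_0=\tau_0(n,\lambda,p)\in(0,1)$ such that the following holds. Let $(f,g,h)$ be $\delta$-extremal, let $0<\delta\le\tau\le\tau_0$, and let $\ell_0$ be $p$-concave with
\[
\int\big(|f-\ell_0|+|g-\ell_0|\big)\,dx\le\min\{\tau,\delta^{1/3}\}.
\]
Then there is a $p$-concave $\ell$ with $\int\ell\,dx\le1+O(\tau)$, $\int(f-\ell)_+\,dx=O(\omega_\lambda(\delta,\tau))$ and $\int(g-\ell)_+\,dx=O(\omega_{1-\lambda}(\delta,\tau))$.
\end{thm}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Take $\ell_0$ from Theorem \ref{thm:known}, translating $g$ and $h$ accordingly. Let $\tau'=c\tau$, where the constant $c\le\tau_0$ is so small that Theorem \ref{thm:upgrade}, applied with $\tau'$, gives $\int\ell\,dx\le1+\tau$. We have $\tau'\ge cC\sqrt\delta$ (or $\tau'\ge cC\delta$ if $f=g$) and $\delta\le1/C$. Hence the hypotheses of that theorem hold once $C$ is large. Finally, $\omega_\kappa(\delta,\tau')=O(\omega_\kappa(\delta,\tau))$.
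\end{proof}

\subsection{Structure of the paper}

Section \ref{sec:lower} contains the examples. Section \ref{sec:overview} outlines the proof of Theorem \ref{thm:upgrade}, and Section \ref{sec:prelim} sets up the tools for it. The cases $p=0$ and $p<0$ are proved in Sections \ref{sec:zero} and \ref{sec:neg}.

\section{Proof of Theorem \ref{thm:lower}}\label{sec:lower}

Let $U=[0,1]^n$. For $\epsilon\in(0,1/2]$ and $v>0$ consider
\[
f_0=\max\{\one_U,\ \epsilon\one_{U+ve_1}\},\qquad \bar v=\min\{v,1\}.
\]
For large $v$ this is the example of \cite[Remark 1.18]{FvHT25} with a different height. The dependence on $\tau$ comes from small $v$, where the bump becomes a thin ledge attached to the cube.

\begin{lem}\label{lem:far}
Let $v>16/\epsilon$ be an integer. If $\ell$ is $p$-concave and $\int(f_0-\ell)_+\,dx<\epsilon/4$, then $\int\ell\,dx>4$.
\end{lem}

\begin{lem}\label{lem:near}
Let $v\le1$ and $\epsilon\le1/30$. If $\ell$ is integrable and log-concave and $\int(f_0-\ell)_+\,dx<\epsilon v/4$, then
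\[
\int(\ell-f_0)\,dx\ge\frac{v}{60\log(1/\epsilon)}-\frac{\epsilon v}{4}.
\]
\end{lem}

\subsection{Proof of the theorem}

Fix $\kappa\in\{\lambda,1-\lambda\}$ and put $a=M_{\kappa,p}(\epsilon,1)$. If $f_0$ has weight $\kappa$ and $\one_U$ has weight $1-\kappa$, the pointwise condition holds with
\[
h=\max\{\one_U,\ a\one_{U+\kappa ve_1}\},\qquad\int h\,dx\le1+a\bar v.
\]
If $\kappa=\lambda$, then $M_{1-\lambda,p}(\epsilon,1)\le a$, so for the pair $f_0,f_0$ it holds with
\[
h=\max\{f_0,\ a\one_{U+\lambda ve_1},\ a\one_{U+(1-\lambda)ve_1}\},\qquad\int h\,dx\le\int f_0\,dx+2a\bar v.
\]
Divide $f_0$ by its integral, which lies in $[1,2]$, and in the second case do the same to $h$. We obtain triples of all three required kinds, and they are $\delta$-extremal if $2a\bar v\le\delta$. It therefore suffices to choose such $\epsilon$ and $v$ for which every $p$-concave $\ell$ with $\int(\ell-f_0)\,dx\le2\tau$ has $\int(f_0-\ell)_+\,dx=\Omega(\omega_\kappa(\delta,\tau))$.

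If $p<0$, then $a\le\kappa^{1/p}\epsilon$. Take $\epsilon=\kappa^{-1/p}\delta/2$ and apply Lemma \ref{lem:far}.

If $p=0$, then $a=\epsilon^\kappa$. Put $R=\log(e\tau/\delta)\ge1$ and let $N$ be a large constant. If $N\tau R>1$, then $\omega_\kappa(\delta,\tau)=O(\delta^{1/\kappa})$, and we apply Lemma \ref{lem:far} with $\epsilon=(\delta/2)^{1/\kappa}$. Otherwise take
\[
v=N\tau R,\qquad\epsilon=\Big(\frac{\delta}{2v}\Big)^{1/\kappa}.
\]
Then $\epsilon\le1/(2N)$, $\epsilon v\le\tau$ and $\log(1/\epsilon)\le\kappa^{-1}R(2+\log2N)$. For large $N$, the lower bound in Lemma \ref{lem:near} thus exceeds $2\tau$. Hence
\[
\int(f_0-\ell)_+\,dx\ge\frac{\epsilon v}4=\Omega\big(\delta^{1/\kappa}(\tau R)^{1-1/\kappa}\big),
\]
which proves the theorem.\qed

\subsection{Proof of lemmas}

\begin{proof}[Proof of Lemma \ref{lem:far}]
The convex set $\{\ell\ge\epsilon/2\}$ occupies at least half of $U$ and of $U+ve_1$. By the Brunn-Minkowski inequality it occupies at least half of $U+ke_1$ for each $k=0,\dots,v$. So $\int\ell\,dx\ge\epsilon v/4>4$.
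\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:near}]
Integrating out $x_2,\dots,x_n$ preserves log-concavity and does not increase the uncovered mass, so assume $n=1$. By hypothesis there are $x_0\in[1-\epsilon v/2,1]$ with $\ell(x_0)\ge1/2$ and $x_1\in[1+v/2,1+v]$ with $\ell(x_1)\ge\epsilon/2$. Put $\Lambda=\log(1/\epsilon)$. Every $x\in(1,1+v/(2\Lambda)]$ equals $(1-\theta)x_0+\theta x_1$ with $0\le\theta\le\epsilon+1/\Lambda$, and so
\[
\ell(x)\ge\tfrac12\epsilon^\theta\ge\tfrac12e^{-2}\ge\tfrac1{15}\ge f_0(x)+\tfrac1{30}.
\]
Thus $\int(\ell-f_0)_+\,dx\ge v/(60\Lambda)$, and the lemma follows.
\end{proof}

\section{Theorem \ref{thm:upgrade}: structure of the proof}\label{sec:overview}

We represent $f,g,h,\ell_0$ by sets $A_1,A_2,Z,L\subset\R^{n+1}$, with $L$ a polyhedron. Points lie \emph{deep} where the functions are small. Up to $\delta$, the set $Z$ has no more mass outside a convex set than one of the $A_i$ does. Cutting by convex sets in this way is also the basis of the shaving argument in \cite{FvHT25}.

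\subsection{Overview for $p=0$}
\begin{enumerate}
\item We pair the part of $A_i$ beyond each facet of $L$ with a slab just inside that facet. The Minkowski sums of these pairs are disjoint, so the Pr\'ekopa-Leindler inequality can be added over the facets.
\item A fixed point argument selects a width $\sigma_j$ for each slab. For $k\le R\approx\log(e\tau/\delta)$, the mass protruding by more than $k$ widths is $O(\tau e^{-k})$.
\item A second selection, with slabs of total mass $O(R\tau)$, leaves out only $O(\omega)$.
\item The retained points protrude from a facet at most linearly in their depth below it. This makes the cost of their convex hull $O(\tau)$ instead of $O(R\tau)$, which accounts for the logarithm.
\end{enumerate}
The pairing uses the cells of semi-discrete optimal transport \cite{AHA98}. The disjointness is the usual monotonicity behind displacement interpolation \cite{McC97}. A precedent for the last step is the estimate for the hull of two convex sets in \cite[Theorem 1.7]{FvHT23}.

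\subsection{Overview for $p<0$}
\begin{enumerate}
\item We enlarge $L$ by tilting its facets outwards.
\item Averaging a deep point with a much shallower one gains a constant factor in measure, because $p>-1/n$. A small extra tilt therefore reduces the uncovered mass by a constant factor, down to $O(\delta)$.
\item After each step the uncovered points lie deeper below the facets that they violate, so the extra tilts are summable.
\end{enumerate}

\section{Preliminary results for the proof of Theorem \ref{thm:upgrade}}\label{sec:prelim}

From now on we assume the hypotheses of Theorem \ref{thm:upgrade}, with $\tau_0$ as small as needed. Write $\lambda_1=\lambda$ and $\lambda_2=1-\lambda$.

\subsection{Reduction to sets}

For $z=(x,t)\in\R^n\times\R$, write $t(z)=t$ and $s(z)=1-pt$, and let $\HH=\{s>0\}$. Define the profile $\phi$ and the \emph{depth} $D$ by
\[
\begin{array}{lll}
\phi(t)=e^{-t},&D=t&\text{if }p=0,\\[1mm]
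\phi(t)=(1-pt)^{1/p},&D=\alpha\log s,\quad\alpha=1-1/p>n+1&\text{if }p<0.
\end{array}
\]
Let $d\mu=e^{-D}dz=-\phi'(t)\,dx\,dt$ on $\HH$, and let $\epi(u)=\{(x,t)\in\HH:\phi(t)\le u(x)\}$. Then $\mu(\epi(u)\setminus\epi(u'))=\int(u-u')_+\,dx$.

Being integrable, $p$-concave and of positive integral, $\ell_0$ is bounded. Almost everywhere it equals $\phi\circ W$, with $W$ convex, lower semicontinuous and of at least linear growth. Approximate $W$ from below by finite maxima of affine functions and use dominated convergence. After doubling the bound in the hypothesis, we may assume that $W$ is such a maximum. Applying one map $u\mapsto a^nu(a\,\cdot+b)$ to all four functions, we may also assume that $\min W=-1$ and that $\{W\le0\}$ has its centroid at the origin.

Put
\[
A_1=\epi(f),\quad A_2=\epi(g),\quad Z=\epi(h),\quad L=\epi(\ell_0),\quad G=A_1\cap A_2\cap L.
\]
Since $M_{\lambda,p}(\phi(t),\phi(t'))=\phi(\lambda t+(1-\lambda)t')$, we have $\lambda_1A_1+\lambda_2A_2\subset Z$. For $i=1,2$ we get
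\begin{equation}\label{eq:basic}
\lambda_iA_i+(1-\lambda_i)G\subset Z,\qquad\mu(L\setminus G)\le2\tau,\qquad\mu(A_i\setminus L)\le2\min\{\tau,\delta^{1/3}\}.
\end{equation}
The density of $\mu$ is log-concave if $p=0$ and $(-1/\alpha)$-concave if $p<0$. For convex $H$, the Borell-Brascamp-Lieb inequality in $\R^{n+1}$ therefore gives $\mu(Z\cap H)\ge\min_i\mu(A_i\cap H)$, whence
\begin{equation}\label{eq:cut}
\mu(Z\setminus H)\le\delta+\max_i\mu(A_i\setminus H).
\end{equation}
In particular $\mu(Z\setminus L)\le3\tau$.

To prove Theorem \ref{thm:upgrade}, it suffices to find a convex set $H$ with $L\subset H\subset\HH$, closed under increasing $t$ and with $\phi(t)$ bounded on $H$, such that
\begin{equation}\label{eq:goal}
\mu(H\setminus L)=O(\tau),\qquad\mu(A_i\setminus H)=O\big(\omega_{\lambda_i}(\delta,\tau)\big)\quad(i=1,2).
\end{equation}
Indeed, $\ell(x)=\sup\{\phi(t):(x,t)\in H\}$, with $\sup\emptyset=0$, is then $p$-concave, and $\epi(\ell)$ differs from $H$ by a null set.

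\subsection{Notation}

The origin is interior to $L$, so there is an irredundant description
\[
L=\{z:d_j(z)\le0,\ j=1,\dots,m\},\qquad d_j(z)=\langle u_j,z\rangle-1.
\]
Each $d_j$ decreases in $t$. Let $F_j$ be the relative interior of the $j$-th facet, and let $L_0=L\cap\{t\le0\}$. By convexity, $|\{W\le t\}|$ is at least $(1+t)^n|\{W\le0\}|$ for $t\in[-1,0]$, and at most this for $t\ge0$. The centroid condition gives $-L_0\subset nL$. Hence
\begin{equation}\label{eq:core}
\mu(G\cap L_0)=\Omega(1),\qquad\langle u_j,b\rangle\ge-n\quad\text{for all $j$ and all }b\in L_0.
\end{equation}

A \emph{piece} is a nonempty set $P=\{x\in F_j:k-1<D(x)\le k\}$ with $k\in\mathbb Z$. We write $k_P=k$ and $d_P=d_j$. Let $\xi$ be the measure on $\partial L$ for which $dz=\rho^nd\rho\,d\xi(x)$ in the coordinates $z=\rho x$. Every piece has $0<\xi(P)<\infty$. Put
\[
\nu_P=e^{-k_P}\xi(P),\qquad Q_P=\{\rho x:x\in P,\ 1/2\le\rho\le1\}.
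\]
As $t\ge-1$ on $L$, the integers $k_P$ are bounded below, and
\begin{equation}\label{eq:depthQ}
D\le\max\{k_P,0\}\le k_P+O(1)\quad\text{on }Q_P.
\end{equation}
The \emph{width} at $P$ of a measurable set $E$ is
\[
w_P(E)=\frac1{\xi(P)}\int_P\big|\{\rho\in[1/2,1]:\rho x\in E\}\big|\,d\xi(x).
\]
We have $\xi(P)w_P(E)\le2^n|E\cap Q_P|$, so \eqref{eq:depthQ} gives
\begin{equation}\label{eq:width}
\sum_P\nu_Pw_P(E)=O(\mu(E\cap L)).
\end{equation}
Taking $E=L$ shows that $\sum_P\nu_P=O(1)$.

A \emph{family} $\gamma$ assigns a number $\gamma_P\in[0,\infty]$ to each piece. Its size is
\[
\|\gamma\|=\sum_P\nu_P\min\{\gamma_P,1\}.
\]
The size is subadditive, and $\|c\gamma\|\le c\|\gamma\|$ for $c\ge1$. We fix the family
\[
\eta_P=w_P(L\setminus G)+\tau,\qquad\|\eta\|=O(\tau).
\]

\subsection{From measure bounds to pointwise bounds}

The next lemma is applied with $E$ the part of a Minkowski sum that lies outside a convex set. It bounds how far individual points protrude beyond a facet.

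\begin{lem}\label{lem:sweep}
Let $\kappa\in\{\lambda_1,\lambda_2\}$ and $r\in\R$, with $r\ge0$ if $p<0$. Let $E\subset\HH$ be measurable, and let $Y\subset\HH$ be such that $Y\cap\{D\le a\}$ is compact for all $a$. There is a family $\beta$ with
\[
\|\beta\|=O\big(e^{\max\{r,\kappa r\}}\mu(E)\big)
\]
and the following property. Suppose that $\eta_P+\beta_P\le1/2$ and that $y\in Y$ has $D(y)\le k_P+r$. Then there are $y'\in Y$ with $D(y')\le k_P+r$ and $b\in G\cap Q_P$ such that $z=\kappa y'+(1-\kappa)b$ satisfies
\[
z\notin E,\qquad\kappa\,d_P(y)\le d_P(z)+\eta_P+\beta_P.
\]
\end{lem}

\begin{proof}
If $Y\cap\{D\le k_P+r\}$ is empty, put $\beta_P=0$. Otherwise let $y_P$ maximize $d_P$ on this set, define $T(b)=\kappa y_P+(1-\kappa)b$ for $b\in Q_P$, and put $\beta_P=w_P(T^{-1}E)$.

Two distinct pieces $P,P'$ with the same index $k$ lie on distinct facets $F_j,F_l$. For $b\in Q_P$ and $b'\in Q_{P'}$ we have
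\[
\langle u_j-u_l,b-b'\rangle>0,\qquad\langle u_j-u_l,y_P-y_{P'}\rangle\ge0.
\]
So the sets $T(Q_P)$ with $k_P=k$ are disjoint. By \eqref{eq:depthQ} they lie in $\{D\le k+\bar r\}$, where $\bar r=\max\{r,\kappa r\}+O(1)$. Here we use that $D$ is affine if $p=0$, and increasing in $t$ if $p<0$. The Jacobian of $T$ is $(1-\kappa)^{n+1}$, so
\[
\sum_P\nu_P\beta_P=O\Big(\sum_ke^{-k}\,|E\cap\{D\le k+\bar r\}|\Big)=O\big(e^{\bar r}\mu(E)\big).
\]

Now suppose that $\eta_P+\beta_P\le1/2$. The set $Q_P\cap\{d_P\ge-\eta_P-\beta_P\}$ has width $\eta_P+\beta_P$, which exceeds $w_P(L\setminus G)+w_P(T^{-1}E)$. It therefore contains some $b\in G$ with $T(b)\notin E$. Take $y'=y_P$.
\end{proof}

\section{Proof of Theorem \ref{thm:upgrade} for $p=0$}\label{sec:zero}

\subsection{Reduction to Propositions \ref{prop:shave} and \ref{prop:hull}}

\begin{prop}\label{prop:shave}
There are a constant $K\ge1$, compact sets $Y_i\subset A_i\cap KL$ with $\mu(A_i\setminus Y_i)=O(\omega_{\lambda_i}(\delta,\tau))$, and a family $\gamma$ with finite values and $\|\gamma\|=O(\tau)$, such that $Y=Y_1\cup Y_2$ satisfies
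\begin{equation}\label{eq:linear}
d_P(y)\le\gamma_P\big(1+(t(y)-k_P)_+\big)\qquad\text{for all $y\in Y$ and all }P.
\end{equation}
\end{prop}

\begin{prop}\label{prop:hull}
Let $K\ge1$ be a constant, and let $Y\subset KL$ satisfy \eqref{eq:linear} for a family $\gamma$ with finite values. Then $H=\overline{\co}(L\cup Y)$ has $\mu(H\setminus L)=O(\tau+\|\gamma\|)$.
\end{prop}

This set $H$ is closed and convex and satisfies $L\subset H\subset KL$. So it is closed under increasing $t$, and $\phi(t)$ is bounded on it. The two propositions give \eqref{eq:goal}, and hence Theorem \ref{thm:upgrade} for $p=0$.

\subsection{Lemmas for Proposition \ref{prop:shave}}

We use the Pr\'ekopa-Leindler inequality in the form $\mu(X'')\ge\mu(X)^\kappa\mu(X')^{1-\kappa}$ for measurable sets with $X''\supset\kappa X+(1-\kappa)X'$.

\begin{lem}\label{lem:bounded}
There is a constant $K\ge1$ with $\mu(A_i\setminus KL)=O(\delta^{1/\lambda_i})$ for $i=1,2$.
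\end{lem}

\begin{proof}
For $K\ge1$ let $\epsilon(K)=\max_i\mu(A_i\setminus KL)$ and $K'=(K+n)/\lambda$. By \eqref{eq:basic} and \eqref{eq:core},
\[
\lambda_i(A_i\setminus K'L)+(1-\lambda_i)(G\cap L_0)\subset Z\setminus KL.
\]
Together with \eqref{eq:cut} and \eqref{eq:core}, this gives $\mu(A_i\setminus K'L)=O\big((\delta+\epsilon(K))^{1/\lambda_i}\big)$. Both exponents exceed $1$. Starting from $\epsilon(1)\le2\delta^{1/3}$, we reach $\epsilon(K)=O(\delta)$ in $O(1)$ steps. One further step proves the lemma.
\end{proof}

Fix this $K$ and compact sets $B_i\subset A_i\cap KL$ with $\mu(A_i\setminus B_i)=O(\delta^{1/\lambda_i})$. For $\chi\in\R_{\ge0}^m$ define
\[
L[\chi]=\{z:d_j(z)\le\chi_j\text{ for all }j\},
\]
\[
V_j[\chi]=\{z:d_j(z)>\chi_j\text{ and }d_j(z)-\chi_j>d_l(z)-\chi_l\text{ for all }l\ne j\}.
\]
The cells $V_j[\chi]$ partition the complement of $L[\chi]$ up to a null set. Their boundaries lie in hyperplanes, so $\mu(B_i\cap V_j[\chi])$ is continuous in $\chi$. It vanishes when $\chi_j\ge K$. For $\theta\ge0$ define the slab
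\[
G_j(\theta)=G\cap\{\rho x:x\in F_j,\ (1-\theta)_+<\rho\le1\},\qquad m_j(\theta)=\mu(G_j(\theta)).
\]
We regard $\sigma\in\R^m_{\ge0}$ as a family by setting $\sigma_P=\sigma_j$ for $P\subset F_j$.

\begin{lem}\label{lem:facet}
If $\chi,\chi',\sigma\in\R_{\ge0}^m$ and $\lambda_i\chi\ge\chi'+\sigma$ coordinatewise, then
\[
\mu(Z\setminus L[\chi'])\ge\sum_j\mu(B_i\cap V_j[\chi])^{\lambda_i}\,m_j(\sigma_j)^{1-\lambda_i}.
\]
\end{lem}

\begin{proof}
Let $z=\lambda_iy+(1-\lambda_i)b$ with $y\in B_i\cap V_j[\chi]$ and $b\in G_j(\sigma_j)$. Then $z\in Z$ and $d_j(z)>\lambda_i\chi_j-\sigma_j\ge\chi_j'$. Since $d_j(b)\ge d_l(b)$ for all $l$, the index $j$ is the unique maximizer of $l\mapsto d_l(z)-\lambda_i\chi_l$. The regions defined by this last property are disjoint for different $j$. Apply the Pr\'ekopa-Leindler inequality in each region and add.
\end{proof}

\begin{lem}\label{lem:balance}
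Let $\Psi\colon[0,K]^m\to\R_{\ge0}^m$ be continuous, with $\Psi_j(\sigma)=0$ whenever $\sigma_j=K$. There is $\sigma\in[0,K]^m$ with $m_j(\sigma_j)=\Psi_j(\sigma)$ for all $j$, and it satisfies
\[
\sum_P\nu_P\sigma_P=O\Big(\tau+\sum_j\Psi_j(\sigma)\Big).
\]
\end{lem}

\begin{proof}
The continuous function $\Psi_j(\sigma)-m_j(\sigma_j)$ is nonnegative on the face $\sigma_j=0$ and nonpositive on the face $\sigma_j=K$. By the Poincar\'e-Miranda theorem \cite{Mir40}, $m$ such functions have a common zero. For $P\subset F_j$ we have
\[
\frac{\sigma_j}{2K}\le\min\{\sigma_j,1/2\}\le w_P(L\setminus G)+w_P(G_j(\sigma_j)).
\]
Now apply \eqref{eq:width} to $L\setminus G$ and to $\bigcup_jG_j(\sigma_j)$.
\end{proof}

Put $R=\lceil\log(e\tau/\delta)\rceil$, so that $e^R=\Theta(\tau/\delta)$.

\begin{lem}\label{lem:exp}
There is $\sigma\in[0,K]^m$ such that $\zeta_k=\mu(Z\setminus L[k\sigma])$ satisfies
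\[
\sum_P\nu_P\sigma_P=O(\tau),\qquad\sum_{k=0}^Re^k\zeta_k=O(\tau).
\]
In particular $\zeta_R=O(\delta)$.
\end{lem}

\begin{proof}
Let $N\ge1$ be a constant to be chosen. Apply Lemma \ref{lem:balance} to
\[
\Psi_j(\sigma)=N\sum_{i=1}^2\sum_{k=1}^Re^k\mu(B_i\cap V_j[k\sigma]).
\]
For the resulting $\sigma$, put $a_{ik}=\mu(B_i\setminus L[k\sigma])$ and $S=\sum_{i,k}e^ka_{ik}$, so that $\sum_j\Psi_j(\sigma)=NS$. Until $N$ is chosen, implied constants do not depend on it. By \eqref{eq:cut} we have $\zeta_k\le O(\delta)+a_{1k}+a_{2k}$ and $\zeta_0\le3\tau$. Thus
\begin{equation}\label{eq:S}
\sum_{k=0}^Re^k\zeta_k\le O(\tau)+S.
\end{equation}

For $1/\lambda_i\le k\le R$ let $k'=\lfloor\lambda_ik\rfloor-1\ge0$. By construction $m_j(\sigma_j)\ge Ne^k\mu(B_i\cap V_j[k\sigma])$. Lemma \ref{lem:facet}, with $\chi=k\sigma$ and $\chi'=k'\sigma$, gives $\zeta_{k'}\ge(Ne^k)^{1-\lambda_i}a_{ik}$. Since $1-\lambda_i\ge\lambda$ and $\lambda_ik\le k'+2$, it follows that
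\[
e^ka_{ik}\le e^2N^{-\lambda}e^{k'}\zeta_{k'}.
\]
Each $k'$ arises from $O(1)$ pairs $(i,k)$. The terms with $k<1/\lambda_i$ contribute $O(\tau)$ to $S$, because $a_{ik}\le2\tau$. By \eqref{eq:S},
\[
S\le O(\tau)+O(N^{-\lambda})S.
\]
For a large constant $N$ this yields $S=O(\tau)$. Both estimates now follow from Lemma \ref{lem:balance} and \eqref{eq:S}.
\end{proof}

\subsection{Proof of Proposition \ref{prop:shave}}

Let $\sigma$ be as in Lemma \ref{lem:exp}. Fix $i$ and put $\Lambda=(R\tau/\delta)^{1/\lambda_i}$. Apply Lemma \ref{lem:balance} to
\[
\Psi_j(\sigma')=\Lambda\,\mu\big(B_i\cap V_j[(R\sigma+\sigma')/\lambda_i]\big).
\]
For the resulting $\sigma'$, let $\chi^i=(R\sigma+\sigma')/\lambda_i$ and $Y_i=B_i\cap L[\chi^i]$. Lemma \ref{lem:facet} gives $\zeta_R\ge\Lambda^{1-\lambda_i}\mu(B_i\setminus Y_i)$. Therefore
\[
\mu(A_i\setminus Y_i)=O\big(\delta^{1/\lambda_i}+\delta^{1/\lambda_i}(R\tau)^{1-1/\lambda_i}\big)=O\big(\omega_{\lambda_i}(\delta,\tau)\big).
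\]
Moreover $\sum_j\Psi_j(\sigma')=\Lambda\mu(B_i\setminus Y_i)=O(R\tau)$. Hence $\sum_P\nu_P\chi^i_P=O(R\tau)$, and so $\|\chi^i/R\|=O(\tau)$.

For $r=1,\dots,R$, apply Lemma \ref{lem:sweep} to $Y_i$ with $\kappa=\lambda_i$ and $E=Z\setminus L[r\sigma]$. This gives families $\beta^{i,r}$ with $\|\beta^{i,r}\|=O(e^r\zeta_r)$. Put
\[
\gamma'=\sigma+\eta+\sum_{i,r}\beta^{i,r},\qquad\gamma=\frac{2K}{\lambda}\gamma'+\frac{\chi^1+\chi^2}{R}.
\]
By Lemma \ref{lem:exp}, $\|\gamma\|=O(\tau)$.

Let $y\in Y_i$, let $P$ be a piece, and put $r=\max\{1,\lceil t(y)-k_P\rceil\}$. To prove \eqref{eq:linear} it suffices to show that $d_P(y)\le r\gamma_P$.
\begin{itemize}
\item If $r>R$, this follows from $d_P(y)\le\chi^i_P$.
\item If $\gamma'_P>1/2$, it follows from $d_P(y)\le K$.
\item Otherwise Lemma \ref{lem:sweep} gives a point $z\in Z\cap L[r\sigma]$, and $\lambda_id_P(y)\le r\sigma_P+\eta_P+\beta^{i,r}_P\le r\gamma'_P$.
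\end{itemize}
This proves the proposition.\qed

\subsection{Proof of Proposition \ref{prop:hull}}

Since $H\subset KL$, the measure $\mu(H\setminus L)$ is finite and the sets $H\cap\{t\le a\}$ are compact. Let $\Delta\ge2$ be a constant to be chosen, on which implied constants do not depend. Put
\[
\psi_P=\sup\{d_P(y)_+:y\in H,\ t(y)\le k_P-\Delta\},
\]
with $\sup\emptyset=0$. Apply Lemma \ref{lem:sweep} to the set $H$, with $\kappa=\lambda$, $r=-\Delta$ and $E=H\setminus L$. The point $z$ that it provides lies in $H\setminus E=L$, so $d_P(z)\le0$. Thus $\lambda\psi_P\le\eta_P+\beta_P$ whenever the right side is at most $1/2$. Consequently
\begin{equation}\label{eq:psi}
\|\psi\|=O\big(\tau+e^{-\lambda\Delta}\mu(H\setminus L)\big).
\end{equation}

We claim that
\begin{equation}\label{eq:affine}
d_P(y)\le\psi_P+\gamma_P\big(1+\Delta+t(y)-k_P\big)\qquad\text{for $y\in H$ with }t(y)>k_P-\Delta.
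\end{equation}
Both sides are affine in $y$. By \eqref{eq:linear}, the inequality holds at the points of $L\cup Y$ with $t\ge k_P-\Delta$. By the definition of $\psi_P$, it holds at the points of $H$ with $t=k_P-\Delta$. Any $y\in\co(L\cup Y)$ with $t(y)>k_P-\Delta$ is a convex combination of points of these two kinds. To see this, merge the generators with $t<k_P-\Delta$ into one point, and slide it towards $y$ until it reaches the level $k_P-\Delta$. Passing to the closure proves \eqref{eq:affine}.

For $x\in\partial L$, let $\rho(x)\in[1,K]$ be the largest $\rho$ with $\rho x\in H$, and put
\[
\theta(x)=\min\Big\{\rho(x)-1,\ \frac1{\max\{1,t(x)\}}\Big\}.
\]
Considering separately the cases $t(x)\le1$ and $t(x)>1$, we find
\[
\mu(H\setminus L)=\int_{\partial L}\int_1^{\rho(x)}\rho^ne^{-\rho t(x)}\,d\rho\,d\xi(x)=O\Big(\int_{\partial L}\theta(x)e^{-t(x)}\,d\xi(x)\Big).
\]
For $x\in P$, the point $y=(1+\theta(x))x\in H$ has $d_P(y)=\theta(x)$ and $k_P-2<t(y)\le k_P+1$. So \eqref{eq:affine} gives $\theta(x)\le\min\{1,\psi_P+(2+\Delta)\gamma_P\}$. With \eqref{eq:psi}, we obtain
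\[
\mu(H\setminus L)=O\big(\tau+\Delta\|\gamma\|+e^{-\lambda\Delta}\mu(H\setminus L)\big).
\]
For a large constant $\Delta$ the last term can be absorbed.\qed

\section{Proof of Theorem \ref{thm:upgrade} for $p<0$}\label{sec:neg}

Fix compact sets $B_i\subset A_i$ with $\mu(A_i\setminus B_i)\le\delta$. For each piece define the positive affine function $r_P=e^{-k_P/\alpha}s$ on $\HH$. Thus $r_P(y)\le N$ if and only if $D(y)\le k_P+\alpha\log N$. By \eqref{eq:depthQ} there is a constant $C_1$ such that $r_P\le C_1$ on $Q_P$ for all $P$. For a family $\gamma$ put
\[
H[\gamma]=\{y\in\HH:d_P(y)\le\gamma_P(1+r_P(y))\text{ for all }P\},\qquad\ex(\gamma)=\max_i\mu(B_i\setminus H[\gamma]).
\]
The set $H[\gamma]$ is convex, contains $L$, and is closed under increasing $t$.

\begin{defn}
A family $\gamma$ is \emph{$N$-admissible} if, for every piece $P$,
\begin{itemize}
\item $\gamma_P\ge\eta_P$, with $\gamma_P=\infty$ if $\eta_P>1/4$, and
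\item $d_P(y)\le\gamma_P(1+r_P(y))$ for all $y\in B_1\cup B_2$ with $r_P(y)\le N$.
\end{itemize}
\end{defn}

\subsection{Reduction to Propositions \ref{prop:step} and \ref{prop:tilt}}

\begin{prop}\label{prop:step}
There are constants $q\in[1/2,1)$ and $C_2,N_0\ge1$ such that the following holds. If $N\ge N_0$ and $\gamma$ is $N$-admissible, then there is a $2N$-admissible $\gamma'$ with
\[
\|\gamma'\|\le\Big(1+\frac{C_2}N\Big)\|\gamma\|+O\big(N^{\alpha+1}(\delta+\ex(\gamma))\big),\qquad\ex(\gamma')\le q\,(2\delta+\ex(\gamma)).
\]
\end{prop}

\begin{prop}\label{prop:tilt}
If $\|\gamma\|$ is small enough in terms of $n$ and $p$, then $\phi(t)$ is bounded on $H[\gamma]$ and $\mu(H[\gamma]\setminus L)=O(\|\gamma\|)$.
\end{prop}

\begin{proof}[Proof of Theorem \ref{thm:upgrade} for $p<0$]
For $i=1,2$, apply Lemma \ref{lem:sweep} to $B_i$ with $\kappa=\lambda_i$, $r=\alpha\log N_0$ and $E=Z\setminus L$. Let $\beta$ be the sum of the two families. Put $\gamma^0_P=(\eta_P+\beta_P)/\lambda$ if $\eta_P,\beta_P\le1/4$, and $\gamma_P^0=\infty$ otherwise. Then $\gamma^0$ is $N_0$-admissible, $\|\gamma^0\|=O(\tau)$ and $\ex(\gamma^0)\le2\tau$.

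Let $N_k=N_0q^{-k/(2\alpha+2)}$, so that $N_{k+1}\le2N_k$. Iterating Proposition \ref{prop:step} gives $N_k$-admissible families $\gamma^k$ with
\[
\ex(\gamma^k)\le2\tau q^k+\frac{2\delta}{1-q}.
\]
Stop at the first $k$ with $\tau q^k\le\delta$. At all earlier steps,
\[
\|\gamma^{k+1}\|\le(1+C_2/N_k)\|\gamma^k\|+O(\tau q^{k/2}).
\]
Since $\sum_k1/N_k=O(1)$, the final family $\gamma$ has $\|\gamma\|=O(\tau)$ and $\ex(\gamma)=O(\delta)$. By Proposition \ref{prop:tilt}, the set $H[\gamma]$ satisfies \eqref{eq:goal}.
\end{proof}

\subsection{Proof of Proposition \ref{prop:step}}

Take $C_2=2(C_1+3)/\lambda$ and $N_0\ge C_2$. Let $E=Z\setminus H[\gamma]$, so that $\mu(E)\le2\delta+\ex(\gamma)$ by \eqref{eq:cut}. For $i=1,2$ and each integer $1\le l\le2N+1$, apply Lemma \ref{lem:sweep} to $B_i$ and $E$ with $\kappa=\lambda_i$ and $r=\alpha\log l$. The sum $\beta$ of these families has $\|\beta\|=O(N^{\alpha+1}\mu(E))$. Put
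\[
\gamma'_P=\Big(1+\frac{C_2}N\Big)\gamma_P+\frac{\beta_P}\lambda\quad\text{if }\beta_P\le\frac14,\qquad\gamma'_P=\infty\quad\text{otherwise}.
\]
The bound on $\|\gamma'\|$ follows.

We check admissibility. Let $\gamma'_P<\infty$, and let $y\in B_i$ satisfy $N<r_P(y)\le2N$. With $l=\lceil r_P(y)\rceil$, Lemma \ref{lem:sweep} gives $z\in H[\gamma]$ with $r_P(z)\le\lambda_il+C_1$. Hence
\[
\lambda_id_P(y)\le\gamma_P(1+\lambda_il+C_1)+\eta_P+\beta_P\le\gamma_P\big(\lambda_ir_P(y)+C_1+3\big)+\beta_P.
\]
As $r_P(y)>N$, this implies $d_P(y)\le\gamma_P'(1+r_P(y))$. So $\gamma'$ is $2N$-admissible.

It remains to bound $\ex(\gamma')$. Fix $i$. For pieces with $\gamma'_P<\infty$, consider the affine functions $\Phi_P=d_P-\gamma'_P(1+r_P)$. Let $\mathcal P$ be the set of these pieces for which $\Phi_P$ is positive somewhere on $B_i$. At such a point $r_P>N$, so $\mathcal P$ is finite by the compactness of $B_i$. Fix an order on $\mathcal P$.

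Each $P\in\mathcal P$ has $w_P(L\setminus G)<\eta_P\le1/4$. So we can choose $c_P\in G\cap Q_P$ with $d_P(c_P)\ge-\eta_P\ge-\gamma_P'$. Let $b_P$ maximize $\Phi_P$ on the finite set $\{c_{P'}:P'\in\mathcal P\}$. Then
\begin{equation}\label{eq:partner}
\Phi_P(b_P)\ge-(C_1+2)\gamma'_P,\qquad r_P(b_P)\le C_1+1.
\end{equation}
The second inequality follows from the first, because $d_P(b_P)\le0$ and $\gamma'_P>0$.

For $y\in B_i\setminus H[\gamma']$, let $P(y)$ be the first maximizer of $P\mapsto\Phi_P(y)$ in $\mathcal P$, and put
\[
T(y)=\lambda_iy+(1-\lambda_i)b_{P(y)}\in Z.
\]
For every $P\in\mathcal P$ we have $\Phi_P(T(y))-(1-\lambda_i)\Phi_P(b_P)\le\lambda_i\Phi_P(y)$, with equality at $P=P(y)$. So $P(y)$ is also the first maximizer of the left side, which depends only on $T(y)$. Therefore $T$ is injective.

Let $P=P(y)$ and $z=T(y)$. Then $\Phi_P(y)>0$ and $r_P(y)>N$. It follows that $\Phi_P(z)>-(C_1+2)\gamma'_P$ and $r_P(z)\ge\lambda N$. Since $N\ge C_2$, we also have $\gamma'_P-\gamma_P\ge\frac{C_2}{2N}\gamma'_P$. Thus
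\[
d_P(z)-\gamma_P(1+r_P(z))=\Phi_P(z)+(\gamma'_P-\gamma_P)(1+r_P(z))>0,
\]
so $z\in E$. By \eqref{eq:partner}, $s(z)\le(\lambda_i+(C_1+1)/N)s(y)$. As $T$ is injective and piecewise a homothety of ratio $\lambda_i$,
\[
\mu(E)\ge\lambda_i^{n+1}\Big(\lambda_i+\frac{C_1+1}N\Big)^{-\alpha}\mu(B_i\setminus H[\gamma']).
\]
As $N\to\infty$, the factor tends to $\lambda_i^{n+1-\alpha}>1$. For $N_0$ large, it is therefore at least $1/q$ for both values of $i$, with some constant $q\in[1/2,1)$.\qed

\subsection{Proof of Proposition \ref{prop:tilt}}

Write $H=H[\gamma]$ and $c=(1+p)/(1-p)\in(0,1)$, so that $s\ge c$ on $(1+c)L$. Let $S=(H\cap(1+c)L)\setminus L$. For $x\in P$ and $1\le\rho\le1+c$ we have $s(\rho x)=\Theta(s(x))$ and $r_P(\rho x)\le2$. If also $\rho x\in H$, then $\rho-1=d_P(\rho x)\le3\gamma_P$. Integrating along rays gives
\[
\mu(S)=O(\|\gamma\|).
\]

Next let $y\in H\setminus(1+c)L$, and let $y'$ be the point where the segment $[0,y]$ leaves $(1+c)L$. Put $\theta=c/(n+3)$. By \eqref{eq:core}, the set $(1-\theta)y'+\theta L_0$ lies in $S$ and has Lebesgue measure $\Omega(1)$. On it, $s\le\max\{1,s(y)\}$. Hence
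\[
\max\{1,s(y)\}^{-\alpha}=O(\|\gamma\|).
\]
So for any given constant $N\ge1$, we have $s\ge N$ on $H\setminus(1+c)L$ once $\|\gamma\|$ is small enough. In particular $s\ge c$ on $H$, so $\phi(t)$ is bounded there.

For $\varrho>0$ let $E_\varrho=\{y\in H\setminus(1+c)L:|y|\le\varrho\}$, a set of finite measure. The map $y\mapsto y/(1+c)$ sends $E_\varrho$ into $E_\varrho\cup S$ and changes $s$ to $(s+c)/(1+c)$. Therefore
\[
\mu(E_\varrho)+\mu(S)\ge(1+c)^{\alpha-n-1}(1+c/N)^{-\alpha}\mu(E_\varrho).
\]
For a large constant $N$ the factor on the right is $1+\Omega(1)$, so $\mu(E_\varrho)=O(\mu(S))$. Letting $\varrho\to\infty$ completes the proof.\qed

\end{document}
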